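# The Volume Exponent of Optimal-Transport Prediction Regions for Heavy-Tailed Elliptical Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Brenier map turns a reference ball into a prediction region with exact coverage, but this region can be larger than the highest-density region (HDR). We determine the size of the loss for heavy-tailed elliptical targets in high dimension, at a fixed coverage level $1-\alpha$. Under a mild condition on the radial law, the loss is governed by an exponent $\mathcal E$ that depends on the reference, the level and the spectrum of the scatter matrix, but not on the radial law. For Student-$t$ targets with $\nu$ degrees of freedom and bounded condition number, the volume ratio in dimension $d$ is $\exp\{(\mathcal E+o(1))d^2/\nu\}$. We give a variational formula for $\mathcal E$ and analyze it for three standard references. Let $\tau$ be the ratio of the largest to the mean eigenvalue of the square root of the scatter matrix. For the Gaussian reference, $\mathcal E$ is asymptotically comparable to $\min\{1,(\tau-1)^2\}$. For the uniform ball it has an asymptotic closed form. For the spherical uniform reference of center-outward ranks there is a phase transition: $\mathcal E=0$ if and only if $\tau\le(1-\alpha)^{-2}$. All results concern the population Brenier map.

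## 1 Introduction

Let $Q$ be the Brenier map from a spherical reference law $\mu_U$ to a law $\mu$ on $\mathbb R^d$. The image $\mathcal C^Q_{1-\alpha}$ of the centered ball of mass $1-\alpha$ has coverage $1-\alpha$. We measure its inefficiency by

$$\Gamma:=\log\frac{\operatorname{Vol}(\mathcal C^Q_{1-\alpha})}{\operatorname{Vol}(\mathrm{HDR}_{1-\alpha})}\ \ge 0 .$$

Anonymous (2026) proved that $\Gamma>0$ on some open interval of levels for non-spherical elliptical targets. That result needs moment conditions, and it excludes Gaussian targets when the reference is Gaussian. Its proof is by contradiction, so it neither locates the interval nor bounds the gap. The experiments in the same paper suggest that for Student-$t$ targets even the per-coordinate gap $\Gamma/d$ grows with $d$.

We find the growth law. Take a Student-$t$ target with $\nu$ degrees of freedom and scatter matrix $\operatorname{diag}(k,1,\dots,1)$, as in those experiments. Fix $k>1$, $\nu>0$ and $\alpha$, and let $d\to\infty$. Corollary 3 gives the following.

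| Reference | Log-volume ratio $\Gamma$ |
|---|---|
| Gaussian | $\Theta(d^2)$ for every $k>1$ |
| Uniform ball | $(1+o(1))\,d^2\log k/(2\nu)$ |
| Spherical uniform | $O(d\log d)$ if $k\le(1-\alpha)^{-4}$, and $\Theta(d^2)$ otherwise |

At 90% coverage the last threshold is $k\approx1.52$. Doubling the variance along a single axis therefore makes the region exponentially too large *per coordinate*, for all three references.

The contributions are:

- A non-asymptotic two-sided estimate of $\Gamma$ for elliptical targets satisfying A1–A2 below, at any prescribed level and for any scatter matrix. It identifies the leading term for power tails when the condition number is bounded and the exponent stays away from zero (Section 3).
- A first-order variational formula for the exponent, free of the radial law (Section 3).
- Sharp estimates of the exponent, including the exact location of the center-outward transition (Section 4).

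**Related work.** Transport quantile regions go back to Chernozhukov et al. (2017) and Hallin et al. (2021). They were conformalized by Thurin et al. (2025), Klein et al. (2026) and Kondratyev et al. (2026). The closest earlier result is the strict inequality of Anonymous (2026). Zhang et al. (2026) reduce volume by learning the metric in the transport cost. De Valk and Segers (2018) study tails of transport plans between regularly varying laws in fixed dimension. Colombo and Fathi (2021) bound the growth of Brenier maps onto log-concave targets, and our half-ball estimates are a variant of their monotonicity argument.

Our variational problem is a large-deviation counterpart of transport by Gauss maps (Bogachev & Kolesnikov, 2009) and of the Gaussian Minkowski problem (Huang et al., 2021). Its inf–sup form parallels the formula of Contreras et al. (1998) for Mañé's critical value. The convexity used for averaging is that of Borell's (1975) convex measures, and the barrier argument is Alexandrov's comparison principle (Figalli, 2017).

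## 2 References, targets and regions

Throughout, $d\ge2$ and $\alpha\in(0,1)$. We write $\mathbb B$ for the closed unit ball, $\omega_d$ for its volume, and $\mathrm{GM}(x)$ for the geometric mean of the entries of $x$. Let $r$ satisfy $\mu_U(r\mathbb B)=1-\alpha$. Each reference comes with a function $w$.

| Reference $\mu_U$ | $w(s)$ | $r$ |
|---|---|---|
| (G) $\mathcal N(0,\mathrm I/d)$ | $e^{(s^2-1)/2}$ | $1+O(d^{-1/2})$ |
| (B) uniform on $\mathbb B$ | $1$ for $s\le1$ | $(1-\alpha)^{1/d}$ |
| (S) spherical uniform on $\mathbb B$ | $s$ for $s\le1$ | $1-\alpha$ |

In (S), the radius is uniform on $[0,1]$ and the direction is independent and uniform. In (B) and (S), put $w(s)=\infty$ for $s>1$. Rescaling the Gaussian does not change the regions.

In every case $w$ is convex and nondecreasing, and $w(s)\ge s$. The reference density satisfies

$$\frac{w(|u|)^{-d}}{Cd\,\omega_d}\le f_U(u)\le\frac{w(|u|)^{-d}}{\omega_d}.\tag{1}$$

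The upper bound holds everywhere. The lower bound holds for $|u|\ge r$ in the interior of the support. For (G), both follow from Stirling's formula.

Translations, rotations and dilations of the target leave $\Gamma$ unchanged. We therefore write the square root of the scatter matrix as $A=\operatorname{diag}(a_1,\dots,a_d)$, with $1=a_1\ge\dots\ge a_d=1/\kappa$. Put $\rho(y):=|A^{-1}y|$, so that $|y|\le\rho(y)\le\kappa|y|$.

**A1.** *The target $\mu$ has density $f(y)=g(\rho(y))$, with $g$ continuous and strictly decreasing.*

Let $p$ be the density of $\rho(Y)$ for $Y\sim\mu$, and let $q(t):=t\,p(t)$.

**A2.** *There are $\nu>0$ and $B\ge1$ such that $q$ is nonincreasing on $[1,\infty)$, $q(t)\le Bt^{-\nu}$ there, and $\mathbb P(\rho(Y)\le1/B)\le1-\alpha$.*

Since $\nu$ may be small, a finite mean is not required. The constants $c,C$ depend only on $\alpha$ and $\nu$. We set

$$\ell:=\log(d\kappa B),\qquad s(v):=\inf\{t\ge1: q(t)\le e^{-v}\}.$$

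Let $\psi$ be the convex function with $(\nabla\psi)_\#\mu=\mu_U$, and let $\varphi=\psi^*$, so that $Q=\nabla\varphi$. The prediction region is

$$\mathcal C^Q_{1-\alpha}=\{y:|\nabla\psi(y)|\le r\}.$$

The HDR is the ellipsoid $\{\rho\le t\}$ of mass $1-\alpha$.

Finally, partition $\{1,\dots,d\}$ into nonempty groups $B_1,\dots,B_m$, such that $a_i/a_{i'}\le e^\eta\le\kappa$ within each group. The error term is

$$\Delta:=m\ell+d\eta .$$

Cutting the range of $\log a_i$ into $\lceil\sqrt d\rceil$ equal intervals gives $\Delta\le C\sqrt d\,\ell$. If $A$ has only $m$ distinct eigenvalues, one can take $\Delta=m\ell$.

## 3 The volume law

For nonzero $x\in[0,\infty)^d$ define

$$J(x):=\log\frac{|x|}{\sqrt d\,\mathrm{GM}(x)},\qquad I(x):=J(x)+\log\frac{w(|x|)}{|x|}.$$

Both are nonnegative. Let $K$ be a convex body that is unconditional, that is, invariant under sign changes of coordinates. Call $(x,y)$ a *contact pair* of $K$ if $y\in(0,\infty)^d$ and $x$ maximizes $\langle\cdot,y\rangle$ over $K$. The *volume exponent* is

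$$\mathcal E(r):=\inf_{K\supseteq r\mathbb B}\ \sup_{(x,y)}\ \big[I(x)-J(A^{-1}y)\big],\tag{2}$$

where $K$ ranges over unconditional convex bodies and $(x,y)$ over the contact pairs of $K$.

The formula has a simple interpretation, which the proofs do not use. Remote values of the response in direction $y$ come from points $x$ where a sublevel set of $\varphi$ has normal $y$. The reference mass there has exponential rate $I(x)$, while the direction $y$ has rate $J(A^{-1}y)$ under the target. The difference must be paid for by the radial tail.

**Theorem 1 (Volume law).** *Let $\mu_U$ be one of (G), (B), (S), and assume A1–A2. Then, with $\mathcal E=\mathcal E(r)$,*

$$\log s(d\mathcal E-C\Delta)-C\ell\ \le\ \frac{\Gamma}{d}\ \le\ \log s(d\mathcal E+C\Delta)+C\ell .$$

*Proof outline.* Appendices B and C contain the complete proof. *(1)* From a nearly optimal body in (2) we build a convex barrier for the Monge–Ampère equation of $\psi$. Averaging within groups of eigenvalues controls all but $m$ eigenvalues of its Hessian through first derivatives alone. Comparison then confines the region to an ellipsoid. *(2)* Conversely, a region of small volume forces $\varphi$ to be small on the reference ball. *(3)* One side of the Monge–Ampère equation is a convex constraint on $\psi$, so it survives smoothing and averaging over rotations within groups. A sublevel set of the conjugate of the averaged potential is then a competitor in (2).

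**Remark (Meaning of the bound).** For power tails, $s(v)$ is, up to constants, the radius of the HDR with miscoverage $e^{-v}$. To leading exponential order, a Brenier region of fixed coverage thus has the volume of the HDR of coverage $1-e^{-d\mathcal E}$. The theorem is informative when $\log s(d\mathcal E)$ is much larger than $\ell$. For light tails it yields only an upper bound.

## 4 Evaluating the exponent

Let $\bar a$ be the arithmetic mean of the $a_i$, and let $\tau:=a_1/\bar a\ge1$.

**Theorem 2 (The exponent for the three references).**

*(i) For (G), $\mathcal E(r)=\mathcal E(1)+O(d^{-1/2})$, and*

$$c\min\{1,(\tau-1)^2\}\le\mathcal E(1)\le\min\Big\{\frac12,\ \frac{\tau-1-\log\tau}{2}\Big\}.$$

*Moreover, $\mathcal E(1)\sim(\tau-1)^2/4$ as $\tau\downarrow1$, and $\mathcal E(1)\to1/2$ as $\tau\to\infty$. Both limits are uniform in the dimension and the spectrum.*

*(ii) For (B),*

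$$0\le\log\frac{a_1}{\mathrm{GM}(a)}-\mathcal E(r)\le C\Big(\frac{\kappa^2}{d}\Big)^{1/3}.$$

*(iii) For (S), put $\tau_c:=(1-\alpha)^{-2}$. If $\tau\le\tau_c$, then $\mathcal E(r)=0$. If $\tau>\tau_c$, then $\mathcal E(r)\ge c\min\{1,(\tau-\tau_c)^2\}$.*

*Proof outline.* The complete proof is in Appendix D. The upper bounds come from explicit bodies. The main one is an ellipsoid whose long axes are clipped. The main lower bound follows the support function of an arbitrary competitor along a curve of directions. This curve runs from the top eigenvector to the typical direction of the target, and the support function can decrease along it only at a rate proportional to the exponent.

**Corollary 3 (Student-$t$ targets).** *Fix $\alpha\in(0,1)$, $\nu>0$ and $\kappa_0<\infty$. For Student-$t$ targets with $\nu$ degrees of freedom and $\kappa\le\kappa_0$, and for each of the three references,*

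$$\Gamma=\frac{d^2}{\nu}\,\mathcal E(r)+O(d^{3/2}\log d).$$

*The remainder is $O(d\log d)$ if the number of distinct eigenvalues is bounded. In particular, the table in Section 1 holds.*

The proof is in Appendix E.

**Remark (Whitening).** Whitening with the true scatter matrix $\Sigma$ makes the target spherical and gives $\Gamma=0$. Whitening with another matrix $\hat\Sigma$ replaces $\Sigma$ by $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. In the setting of Corollary 3 with the Gaussian reference, the gap is then $o(d^2)$ if and only if $\tau\to1$ for this residual matrix. A single badly estimated direction is enough to prevent this.

## 5 Conclusion

For anisotropic Student-$t$ targets, the loss of optimal transport relative to the HDR can be exponential in the squared dimension, with leading constant given by (2). The choice of reference matters. The Gaussian reference incurs this loss whenever $\tau$ stays away from $1$. The spherical uniform avoids it up to an explicit threshold, and that threshold tends to $1$ as the coverage tends to one.

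**Limitations.** The results concern elliptical targets, exact Brenier maps and large $d$. We make no claim about estimated or regularized maps. Below the center-outward threshold we obtain only an upper bound on $\Gamma$. For (G) at intermediate $\tau$, and for (S) above the threshold, the exponent is given by (2) rather than in closed form.

## A Preliminaries

By McCann (1995), $\psi$ exists, and its gradient is unique. Since $f>0$, the function $\psi$ is finite, and by symmetry it is unconditional. Normalize $\psi(0)=0$. Then $\psi,\varphi\ge0$, $\varphi(0)=0$, and $\varphi$ is finite in the interior of the support of $\mu_U$. Also, $\mu_U(\partial\psi(D))=\mu(D)$ for every Borel set $D$.

We write $D^2$ for the Alexandrov Hessian, which is dominated by the distributional Hessian. McCann (1997, Theorem 4.4) gives

$$f=f_U(\nabla\psi)\det D^2\psi\quad\text{almost everywhere}.\tag{3}$$

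If $\Psi$ is strictly convex, the area formula gives

$$\mu_U(\partial\Psi(D))\ge\int_Df_U(\nabla\Psi)\det D^2\Psi .\tag{4}$$

Polar coordinates and A2 give

$$f(y)=\frac{q(\rho(y))}{d\,\omega_d\det A\ \rho(y)^d},\qquad \Big|\log\frac{\operatorname{Vol}(\mathrm{HDR}_{1-\alpha})}{\omega_d\det A}\Big|\le Cd\ell .\tag{5}$$

Call $K$ *$E$-admissible* if the supremum in (2) is at most $E$. Equivalently, all its contact pairs satisfy

$$w(|x|)^d\le e^{dE}\,\det A\ \rho(y)^d\prod_{i}\frac{x_i}{y_i}.\tag{6}$$

The support function $H$ of $K$ is a norm, and it is nondecreasing in each $|y_i|$. The contact pairs are the pairs with $y\in(0,\infty)^d$ and $x\in\partial H(y)$.

Put $R:=r+1$ in case (G), and $R:=1$ otherwise. Then $c\le r\le C$ and $R-r\ge c/d$.

**Lemma 4.** *We have $0\le\mathcal E(r)\le C\ell$. The function $\mathcal E$ is nondecreasing, and for $0<r'<R$ and $0<\delta<1$,*

$$\mathcal E\big(r'+\delta(R-r')\big)\le\mathcal E(r')+\delta\,\frac{w(R)}{w(r')}-\log(1-\delta).$$

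*Proof.* Taking $y=(a_1,\dots,a_d)$ in (2) shows $\mathcal E\ge0$. The body $r\mathbb B$ gives $\mathcal E(r)\le\log(w(r)/r)+\log\kappa$. Monotonicity is clear.

For the last claim, replace $K\supseteq r'\mathbb B$ by $(1-\delta)K+\delta R\mathbb B$. A contact point $x$ becomes $x'=(1-\delta)x+\delta Ry/|y|$, so $x'_i\ge(1-\delta)x_i$. Since $w$ is convex and $|x|\ge r'$,

$$w(|x'|)\le\big(1+\delta w(R)/w(r')\big)\,w(|x|).$$

Now use (6). □

## B The upper bound in Theorem 1

Let $E=\mathcal E(r)+1/d$. Choose an $E$-admissible body containing $r\mathbb B$, with support function $H$. Note that $e^E\le C\kappa$.

*Step 1: averaging within groups.* Put $d_j=|B_j|$ and $\delta=1/(d\kappa)$. Define

$$c_j(y)^2:=\frac{\sum_{i\in B_j}y_i^2+\delta^2|y|^2/m}{1+\delta^2}=\langle D_jy,y\rangle .$$

The matrices $D_j$ are diagonal and positive definite, with $\sum_jD_j=\mathrm I$. Hence $y\mapsto(c_j(y))_j$ is $1$-Lipschitz.

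Let $\hat y$ have entries $c_j(y)/\sqrt{d_j}$ on $B_j$. For $y\ne0$,

$$|\hat y|=|y|,\qquad \min_i\hat y_i\ge\frac{\delta|y|}{2d},\qquad \rho(\hat y)^2\le e^{2\eta}(1+d^{-2})\rho(y)^2.\tag{7}$$

The function $\tilde H(y):=H(\hat y)$ is convex, because $H$ is convex and monotone on the orthant. It satisfies $\tilde H(y)\ge r|y|$.

Fix $y\neq0$ at which $\tilde H$ is twice differentiable, and take $x\in\partial H(\hat y)$. Then $|x|\ge r$. By (6) and (7), $w(|x|)/|x|\le(d\kappa)^C$. Hence $|x|\le(d\kappa)^C$, and $|x|\le1$ in cases (B) and (S).

Put $\xi_j=d_j^{-1/2}\sum_{i\in B_j}x_i$, so that $|\xi|\le|x|$. The function $\sum_j\xi_jc_j(\cdot)$ touches $\tilde H$ from below at $y$. Therefore

$$|\nabla\tilde H(y)|\le|x|,\qquad D^2\tilde H(y)\succeq W-P,\qquad W:=\sum_j\frac{\xi_j}{c_j(y)}D_j,$$

where $P\succeq0$ has rank at most $m$. The matrix $W$ is diagonal, with entries at most $(d\kappa)^C/|y|$.

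The ratio $\xi_j/c_j(y)$ is the arithmetic mean of $x_i/\hat y_i$ over $B_j$. The AM–GM inequality, (6) and (7) now give

$$\det W\ge(1+\delta^2)^{-d}\prod_i\frac{x_i}{\hat y_i}\ge c\,e^{-dE-d\eta}\,\frac{w(|x|)^d}{\det A\ \rho(y)^d}.\tag{8}$$

*Step 2: the barrier.* Define $k$ by $k(0)=0$ and

$$k'(t)=r+\frac{R-r}{2}\Big(1-\frac1{\log(e^2+t)}\Big),$$

and put

$$\Psi(y):=\Big(1-\frac1d\Big)\tilde H(y)+\frac1d\,k(|y|).$$

The function $\Psi$ is strictly convex and $\Psi(0)=0$. It is $M$-Lipschitz with $M\le(d\kappa)^C$, and one can take $M<1$ in cases (B) and (S). Moreover,

$$\Psi(y)\ge r_+|y|,\qquad r_+:=r+\frac{R-r}{4d}.\tag{9}$$

In particular $|\nabla\Psi|\ge r$. Convexity of $w$ gives $w(|\nabla\Psi(y)|)\le(1+C/d)\,w(|x|)$.

Since $k'(t)/t\ge k''(t)$, every eigenvalue of $D^2\Psi(y)$ is at least $k''(|y|)/d$. For $\rho(y)\ge1$, this is at least

$$\frac{(d\kappa)^{-C}}{|y|\log^2(e^2+\rho(y))}.$$

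By Weyl's inequality, the product of the $d-m$ largest eigenvalues of $D^2\Psi(y)$ is at least $(1-1/d)^d$ times the product of the $d-m$ smallest entries of $W$. Hence

$$\det D^2\Psi(y)\ge\frac{e^{-Cm\ell}\det W}{\log^{2m}(e^2+\rho(y))}.$$

Combining this with (1), (5) and (8), for almost every $y$ with $\rho=\rho(y)\ge1$,

$$\frac{f_U(\nabla\Psi)\det D^2\Psi}{f}\ge\frac{e^{-d\mathcal E-C_1\Delta}}{q(\rho)\log^{2m}(e^2+\rho)}.\tag{10}$$

We have $d\mathcal E+C_1\Delta\le Cd\ell$ and $m\le d$. By the bound $q(\rho)\le B\rho^{-\nu}$, the right side of (10) exceeds $1$ when $\log\rho\ge C_2d\ell$, for a suitable $C_2$. For smaller $\rho$, the logarithmic factor is at most $e^{Cm\ell}$.

Since $q$ is nonincreasing, there is therefore $C_3$ such that (10) exceeds $1$ whenever

$$\rho>s_*:=s(d\mathcal E+C_3\Delta).$$

*Step 3: comparison.* Consider the open set $D:=\{\psi<\Psi-Ms_*\}$. Since $\psi\ge0$ and $\Psi\le M\rho$, it lies in $\{\rho>s_*\}$.

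The set $D$ is bounded. Indeed, $\varphi$ is bounded on $r'\mathbb B$ for some $r'>M$, so $\psi(y)\ge r'|y|-\mathrm{const}$.

Let $y_0\in D$ and $u\in\partial\Psi(y_0)$. On $\partial D$, the function $\psi-\langle u,\cdot\rangle$ is strictly larger than at $y_0$. It thus attains its minimum over $\overline D$ inside $D$, and so $\partial\Psi(D)\subseteq\partial\psi(D)$. If $D$ were nonempty, (4) and Step 2 would give

$$\mu(D)=\mu_U(\partial\psi(D))\ge\mu_U(\partial\Psi(D))>\mu(D).$$

Hence $\psi\ge\Psi-Ms_*$ everywhere.

If $y\in\mathcal C^Q_{1-\alpha}$, then $\psi(y)\le\langle\nabla\psi(y),y\rangle\le r|y|$. By (9), $(r_+-r)|y|\le Ms_*$, and so $\rho(y)\le e^{C\ell}s_*$. With (5), this proves the upper bound. □

## C The lower bound in Theorem 1

Put $\theta:=r/(4d^3)$ and $t:=\max_{|u|\le r-\theta}\varphi(u)$. Then

$$\psi(y)\ge(r-\theta)|y|-t.\tag{11}$$

*Step 1: volume controls $t$.* Let $u_0$ attain the maximum, and let $y_0\in\partial\varphi(u_0)$. The half-ball

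$$\{u:|u-u_0|<\theta,\ \langle u-u_0,y_0\rangle\ge0\}$$

lies in $r\mathbb B$ and has $\mu_U$-mass at least $e^{-Cd\ell}$. On it, $\varphi\ge t$, so $|\nabla\varphi|\ge t/r$.

Its image under $Q$ is therefore a subset of $\mathcal C^Q_{1-\alpha}$ of mass at least $e^{-Cd\ell}$, on which $\rho\ge t/r$. Monotonicity of $g$ implies $f\le(\omega_d\det A\ \rho^d)^{-1}$. With (5), we obtain $\log t\le\Gamma/d+C\ell$.

Set $M:=C_0\ell$, where the large constant $C_0$ is fixed in Step 2. Set also

$$T:=\max\{t,2M\},\qquad\rho_*:=12\kappa^2T/\theta,\qquad q_*:=q(\rho_*).$$

Since $\Gamma\ge0$, we have $\log\rho_*\le\Gamma/d+C\ell$. It thus suffices to prove

$$q_*\le e^{-d\mathcal E+C\Delta},\tag{12}$$

because this gives $\rho_*\ge s(d\mathcal E-C\Delta)$.

We may assume $q_*\ge e^{-d\mathcal E}$, and hence $q_*\ge e^{-Cd\ell}$. By A1, A2 and (5),

$$f(y)\ge\frac{q_*}{d\,\omega_d\det A\ \hat\rho^{\,d}}\qquad\text{whenever }\max\{1,\rho(y)\}\le\hat\rho\le\rho_*.\tag{13}$$

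*Step 2: a gradient bound.* We claim that $\psi$ is $M$-Lipschitz on the ball of radius $3T/\theta$. In cases (B) and (S), it is $1$-Lipschitz everywhere.

In case (G), put $R_0=6T/\theta$, and let $y_0$ maximize $\psi$ on $R_0\mathbb B$. As in Step 1, $|\nabla\psi|\ge\psi(y_0)/(2R_0)$ on a half-ball of radius $R_0$ centered at $y_0$. By (13) with $\hat\rho=2\kappa R_0$, this half-ball has $\mu$-mass at least $e^{-Cd\ell}$.

Since $\mu_U(|u|>1+v)\le e^{-dv^2/2}$, it follows that $\psi(y_0)\le CR_0\sqrt\ell$. Convexity and $\psi\ge0$ give the claim for a suitable $C_0$.

*Step 3: smoothing and averaging.* Let $O$ be Haar distributed on the product of the orthogonal groups of the $B_j$. Let $Z$ be independent of $O$, with density $\chi(z)\propto(1-|z|^2/\varepsilon^2)_+^2$, where $\varepsilon=1/(2Md\kappa)$. Direct integration gives $\int|\nabla\chi|\le Cd/\varepsilon$. Define

$$\psi_1(y):=\frac1T\,\mathbb E\,\psi\big(T(Oy+Z)\big),\qquad\psi_2(y):=\psi_1(y)+\frac{\theta^2}{2}|y|^2 .$$

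Both functions are convex, $C^2$, nonnegative, and invariant under the group. We have $\psi_1(0)\le M\varepsilon\le1$. By (11) and Jensen's inequality, $\psi_1(y)\ge(r-\theta)|y|-1$. For $|y|\le2/\theta$, Step 2 gives

$$|\nabla\psi_1(y)|\le M,\qquad \|D^2\psi_2(y)\|\le e^{C\ell}.$$

Suppose that $1/(2M)\le|y|\le2/\theta$. Every point $T(Oy+Z)$ then has $\rho$-radius at most

$$\hat\rho:=Te^{\eta+1/d}\rho(y)\in[1,\rho_*].$$

At almost all such points, (1), (3) and (13) give

$$(\det D^2\psi)^{1/d}\ge\Big(\frac{q_*}{d\det A}\Big)^{1/d}\frac{w(|\nabla\psi|)}{\hat\rho}.$$

The function $\det^{1/d}$ is concave and monotone on positive semidefinite matrices, and $u\mapsto w(|u|)$ is convex. Averaging over $(O,Z)$ therefore yields

$$w(|\nabla\psi_1(y)|)^d\le\frac{d\,e^{d\eta+1}}{q_*}\,\det A\ \rho(y)^d\,\det D^2\psi_2(y).\tag{14}$$

Suppose also that $y\in(0,\infty)^d$, and put $x=\nabla\psi_2(y)$. By invariance, $x_i/y_i$ takes a common value $\lambda_j\ge\theta^2$ on $B_j$. This value is an eigenvalue of $D^2\psi_2(y)$ on the $d_j-1$ directions within $B_j$ that are orthogonal to $y$. The remaining $m$ eigenvalues are at most $e^{C\ell}$. Hence

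$$\det D^2\psi_2(y)\le e^{Cm\ell}\prod_i\frac{x_i}{y_i}.\tag{15}$$

*Step 4: the competitor.* Let $K:=\{\psi_2^*\le1\}$. This is an unconditional convex body containing $(r-\theta)\mathbb B$.

The conjugate $\psi_2^*$ is $C^1$, and $\psi_2^*(0)\le0$. So every contact pair of $K$ has, after rescaling $y$, the form

$$x=\nabla\psi_2(y),\qquad\langle x,y\rangle-\psi_2(y)=1.$$

Convexity of $\psi_1$ gives $1\ge-\psi_1(0)+\theta^2|y|^2/2$, so $|y|\le2/\theta$. Next, $1\le|x||y|\le(M+2\theta)|y|$, so $|y|\ge1/(2M)$. Thus (14) and (15) apply to every contact pair.

Finally, put $\beta=1-2\theta/(r-\theta)$. Since $|x|\ge r-\theta$,

$$|\beta x|\le|x|-2\theta\le|\nabla\psi_1(y)|,$$

and $\beta^d\ge c$. By (6), (14) and (15), the body $\beta K\supseteq(r-3\theta)\mathbb B$ is $E$-admissible with

$$dE=\log(1/q_*)+C\Delta.$$

Lemma 4 gives $\mathcal E(r)\le\mathcal E(r-3\theta)+C/d^2$. This proves (12). □

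## D Proof of Theorem 2

The estimate $\mathcal E(r)=\mathcal E(1)+O(d^{-1/2})$ in (i) follows from Lemma 4. In the rest of this appendix, $r=1$ in case (G). Recall that $\tau=1/\bar a$.

*Step 1: upper bounds for (G) and (S).* Define

$$h_i(z):=\max\{a_iz,\ z-(1-a_i)\tau/d\},\qquad K_0:=\Big\{x:\sum_ih_i(x_i^2)\le1\Big\}.$$

Each $h_i$ is convex and increasing, and $h_i(z)\le z$. So $K_0$ is a convex body containing $\mathbb B$. On $K_0$ we have $|x|^2\le1+(1-\bar a)\tau=\tau$.

For a contact pair of $K_0$, after rescaling $y$, we have $(A^{-1}y)_i=\beta_ix_i$ with $\beta_i\ge1$. Moreover, $\beta_i=1$ unless $x_i^2\ge\tau/d$, and in that case $x_i^2\ge|x|^2/d$. Consequently,

$$\sum_i\beta_i^2x_i^2\ge|x|^2+\frac{|x|^2}{d}\sum_i(\beta_i^2-1)\ge|x|^2\,\mathrm{GM}(\beta)^2 .$$

This says $J(A^{-1}y)\ge J(x)$. Using $rK_0$ in (2), we get

$$\mathcal E(r)\le\max_{r\le s\le r\sqrt\tau}\log\frac{w(s)}{s}.$$

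For (G), the right side is $(\tau-1-\log\tau)/2$. For (S), it is $0$ when $r^2\tau\le1$.

For (G), consider also the body $\{x:\sum_i(x_i^2-1/d)_+\le1\}\supseteq\mathbb B$. Its contact points have $x_i^2\ge1/d$ for all $i$, and hence $|x|^2=2$. They satisfy $I(x)\le1/2$, so $\mathcal E(1)\le1/2$.

*Step 2: an estimate near the typical direction.* For (G) or (S), let $K\supseteq r\mathbb B$ be $E$-admissible, with support function $H$. For $t>0$, put

$$y^t:=A\big(\sqrt{1/d+t^2},\ d^{-1/2},\dots,d^{-1/2}\big).$$

Then $J(A^{-1}y^t)\le t^2/2$, so any $x\in\partial H(y^t)$ has $I(x)\le E+t^2/2$.

Let $\mathbf e=d^{-1/2}(1,\dots,1)$ and $I_1(s)=(s^2-1)/2-\log s$. In case (G),

$$I(x)=\frac1d\sum_iI_1(\sqrt d\,x_i)\ge\frac12|x-\mathbf e|^2.$$

In case (S), we have $|x|\le1$, and $I(x)$ equals the Gaussian rate of $x/|x|$. So we may bound $\langle x,y^t\rangle$ by $\langle x/|x|,y^t\rangle$ and use the same inequality.

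Since $1/d\le\bar a$ and $|y^t|^2\le\bar a+t^2$, both cases give

$$H(y^t)\le\bar a+t\sqrt{\bar a}+\sqrt{2E+t^2}\,\sqrt{\bar a+t^2}.\tag{16}$$

Also $H(y^t)\ge rt$. Taking $t=\bar a^{1/4}$ shows that

$$r\le\bar a^{3/4}+\bar a^{1/2}+\sqrt{2E+\bar a^{1/2}}\,\sqrt{1+\bar a^{1/2}}.\tag{17}$$

Hence $\mathcal E(r)\ge r^2/2-o(1)$ as $\tau\to\infty$. With Step 1, this proves the limit $1/2$ in (i).

*Step 3: a curve of directions.* Assume now that $0<E\le1/2$. Solve

$$a_i\dot z_i=2\Big(\frac1d-\frac{z_i}{N}\Big),\qquad N:=\sum_iz_i,\qquad z(0)=(1,0,\dots,0).$$

Then $\sum_ia_iz_i=1$ is conserved, and all $z_i$ are positive at positive times.

Put $b_i=N/d-z_i$. Since $\sum_ib_i=0$ and $a_1=1$,

$$\dot N=\frac2N\sum_{i\ge2}b_i\Big(\frac1{a_i}-1\Big),\qquad\dot b_i=\frac{\dot N}{d}-\frac{2b_i}{a_iN}.$$

For $(b_i)_{i\ge2}$ this is a linear system with nonnegative off-diagonal coefficients and positive initial data. Hence $b_i\ge0$ for $i\ge2$, so $\dot N\ge0$ and $N\ge1$. The identity

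$$1=\bar aN+\sum_{i\ge2}(1-a_i)b_i$$

gives $N\le\tau$. The quantity $S:=-b_1\ge0$ satisfies $\dot S\le-2S/\tau$, so $S(\sigma)\le e^{-2\sigma/\tau}$.

Let $y(\sigma)=A\sqrt{z(\sigma)}$, with the square root taken entrywise. The preceding bounds give, entrywise,

$$y(\sigma)\le\sqrt\tau\,y^t,\qquad t=\tau^{-1/2}e^{-\sigma/\tau}.$$

We have $\dot y_i=1/(d\sqrt{z_i})-\sqrt{z_i}/N$. For $x\in\partial H(y(\sigma))$, apply AM–GM, Cauchy–Schwarz and then (6):

$$\langle x,\dot y\rangle\ge\frac{\mathrm{GM}(x)}{\mathrm{GM}(\sqrt z)}-\frac{|x|}{\sqrt N}\ge\frac{e^{-E}w(|x|)-|x|}{\sqrt N}\ge-2E .$$

For the last inequality, note that $w(s)\ge s$ for all $s$, and that $e^{-E}w(s)\ge s$ for $s\ge2$. Integrating from $0$ to $\sigma$, and using $H(y(0))\ge r$ and the monotonicity of $H$, we find

$$r\le\sqrt\tau\,H(y^t)+2E\sigma .\tag{18}$$

*Step 4: lower bounds for (G) and (S).* Choose $\sigma$ with $e^{-\sigma/\tau}=\sqrt E$, and insert (16) into (18). This gives

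$$r-\tau^{-1/2}\le\sqrt E+\sqrt{4.5E}+\tau E\log(1/E)\le4\tau\sqrt E .$$

It follows that

$$\mathcal E(r)\ge\Big(\frac{(r-\tau^{-1/2})_+}{4\tau}\Big)^2,$$

a bound that is trivial when $\mathcal E(r)\ge1/2$. Use it for bounded $\tau$, and use (17) for large $\tau$. This proves the lower bounds in (i) and (iii).

*Step 5: the limit $\tau\downarrow1$ for (G).* For $\lambda\ge0$, the supremum of $\lambda(s-1)-I_1(s)$ is attained at

$$s=\lambda/2+\sqrt{1+\lambda^2/4}\le1+\lambda/2+\lambda^2/8.$$

Integrating in $\lambda$ shows that the supremum is at most $\lambda^2/4+\lambda^3/24$.

Let $x\in\partial H(y^t)$ and $E'=E+t^2/2$. Apply this bound to $s=\sqrt d\,x_i$ with $\lambda=2a_i\sqrt{E'}$, and average over $i$. We get

$$d^{-1/2}\sum_ia_ix_i\le\bar a+\sqrt{E'}+E'/6.$$

For $E'\le1$ we have $x_1\le3$, and hence $H(y^t)\le\bar a+\sqrt{E'}+E'/6+3t$.

Now use (18) with $e^{-\sigma/\tau}=E$. For $\tau\le2$ and $E\to0$, it gives

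$$1-\tau^{-1/2}\le\sqrt{\tau E}\,(1+o(1)).$$

Since $\mathcal E(1)\to0$ as $\tau\downarrow1$, we conclude that $\mathcal E(1)\ge(1-o(1))(\tau-1)^2/4$. The upper bound of Step 1 matches.

*Step 6: the uniform ball.* The body $\mathbb B$ gives $\mathcal E(r)\le-\log\mathrm{GM}(a)$.

Conversely, let $K\supseteq r\mathbb B$ be $E$-admissible. For $\vartheta\in(0,1]$, take the unit vector $y>0$ with $y_i^2=\vartheta/d$ for $i\ge2$. Its contact point satisfies $|x|\le1$ and $\langle x,y\rangle\ge r$, so $|x-y|^2\le2(1-r)\le C/d$. Therefore

$$\Big(\prod_i\frac{x_i}{y_i}\Big)^{1/d}\le1+\frac{|x-y|}{\sqrt\vartheta},\qquad\rho(y)^2\le1+\vartheta\kappa^2.$$

By (6),

$$E\ge-\log\mathrm{GM}(a)-\frac{\vartheta\kappa^2}{2}-\frac{C}{\sqrt{d\vartheta}}.$$

The choice $\vartheta=(\kappa^4d)^{-1/3}$ proves (ii). □

## E Proof of Corollary 3

After a dilation, a Student-$t$ vector has $\rho(Y)^2\sim F(d,\nu)$. Thus

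$$q(t)=c_d\,t^{-\nu}\Big(1+\frac{\nu}{dt^2}\Big)^{-(d+\nu)/2},\qquad c_d=\frac{2(\nu/d)^{\nu/2}}{\mathrm{Beta}(d/2,\nu/2)}.$$

The constants $c_d$ converge to a positive limit. Differentiation shows that $q$ is nonincreasing on $[1,\infty)$, and there $c\,t^{-\nu}\le q(t)\le Ct^{-\nu}$. The variables $\log\rho(Y)$ form a tight family as $d$ varies. Hence A1–A2 hold with $B=B(\alpha,\nu)$, and

$$\log s(v)=\frac{v_+}{\nu}+O(1).$$

Theorem 1 now gives $|\Gamma-d^2\mathcal E/\nu|\le Cd\Delta$. The two choices of groups in Section 2 yield the two remainders.

For the scatter matrix $\operatorname{diag}(k,1,\dots,1)$, take $m=2$ and $\eta=0$. Here $\kappa=\sqrt k$, $\tau\uparrow\sqrt k$, and $a_1/\mathrm{GM}(a)\to\sqrt k$. Also, $\mathcal E(r)\le C+\log\kappa$ is bounded. Theorem 2 gives the three rows of the table. □
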